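# Which DISCO tables exist? Sharp limits on the dispersion explained by main effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the analysis of variance of a factorial experiment, the sums of squares can take any nonnegative values. We show that this fails for the distance components (DISCO) decomposition at every index $\alpha<2$: main effects force interaction or error, whatever the response and its dimension. If all interactions vanish, the square roots of the main-effect shares sum to at most one. For two balanced two-level factors we find all possible pairs of shares. At $\alpha=1$ they are described by $(1+s_1)(1+s_2)\le2$. For many factors with boundedly many levels, none dominant, we find the sharp asymptotic bound on the fraction of dispersion that main effects explain. It is $2/\pi$ for $\alpha\le1$, and lies strictly between $2/\pi$ and $1$ for $1<\alpha<2$.

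## 1. Introduction

The analysis of variance (ANOVA) of a balanced, replicated experiment on $k$ factors splits the total sum of squares into main effects, interactions and error,
$$T=\sum_{j=1}^kS_j+\sum_{|I|\ge2}S_I+W.\tag{1.1}$$
The terms are squared lengths of orthogonal projections of the response, so any nonnegative values can occur. In particular, the main effects can account for all of $T$, and can share it in any proportions.

Rizzo and Székely (2010, Section 4) obtained a decomposition of the same form by replacing squared distances between responses with Euclidean distances raised to a power $\alpha\in(0,2]$, the *index*. They present these distance components (DISCO) in a table with the rows and degrees of freedom of the ANOVA table, which is the case $\alpha=2$.

We ask which DISCO tables can occur and, in particular, how much of the total dispersion the main effects can explain. Write $s_I=S_I/T$ for the *share* of a term. For $\alpha<2$ we prove three constraints. Each is sharp and holds in every dimension.

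1. If all interactions vanish, then $\sum_j\sqrt{s_j}\le1$ (Theorem 1).
2. For two balanced two-level factors, the possible pairs $(s_1,s_2)$ are exactly those with
$$(s_1+s_2)^{2/\alpha}\le(1-s_1)^{2/\alpha}+(1-s_2)^{2/\alpha}\tag{1.2}$$
(Theorem 2).
3. For any number of factors with boundedly many levels,
$$\sum_js_j\le\kappa_\alpha+o(1)\qquad\text{as }\max_js_j\to0,\tag{1.3}$$
where $\kappa_\alpha=2/\pi$ for $\alpha\le1$ and $2/\pi<\kappa_\alpha<1$ for $1<\alpha<2$ (Corollary 1).

The third follows from a sharp bound that involves interactions of all orders (Theorem 3).

Related decompositions are used in ecology (Anderson, 2001) and in sensitivity analysis, where Gamboa, Klein and Lagnoux (2018) introduced Cramér–von Mises indices and Da Veiga (2021) introduced a kernel ANOVA decomposition. The only general constraints on such shares that we know from this literature are that they are nonnegative and sum to one. The description of a model without interaction as a mixture, used in Theorem 1, goes back to Akritas and Arnold (1994).

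For an unreplicated $2\times2$ design, the inequality $S_{12}\ge0$ is the roundness inequality of Enflo (1969). Theorem 2 needs a stronger four-point inequality, which interpolates between those of Ptolemy and Euler. Schötz (2023) gives a different family, interpolating between the Cauchy–Schwarz and triangle inequalities.

The closest earlier results concern a *binary* response, for which the DISCO and ANOVA shares agree. In that case Friedgut, Kalai and Naor (2002) showed, for two-level factors, that main effects explain nearly everything only if one factor does. The bound (1.3) is then the $2/\pi$ theorem of Khot, Kindler, Mossel and O'Donnell (2007). Its extension to all orders is the Majority is Stablest theorem of Mossel, O'Donnell and Oleszkiewicz (2010), which rests on the Gaussian rearrangement theorem of Borell (1985).

We use these ideas through a theorem of Mossel (2010), but the binary case does not simply average to the general one. Euclidean distance is an average of binary distances, and each of those could be dominated by a different factor. For the Manhattan distance this happens, and (1.3) is false (Example 3). Our main task is to exclude it in Euclidean space, uniformly in the dimension.

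Notation and tables without interaction are treated in Section 2, two factors in Section 3, and the general case in Section 4. Section 5 contains examples.

## 2. Distance components

### 2.1. DISCO tables

The factors $X=(X_1,\dots,X_k)$ are independent random variables with finitely many levels, each of positive probability. The response $Y\in\mathbb R^p$ is nonconstant and takes finitely many values. It need not be a function of $X$.

For $B\subset\{1,\dots,k\}$, let $Y^B$ be a conditionally independent copy of $Y$ given $X_B=(X_j)_{j\in B}$. Put
$$W(B)=\tfrac12E|Y-Y^B|^\alpha,\qquad T=W(\emptyset),\qquad W=W(\{1,\dots,k\}),$$
and, for nonempty $I$,
$$S_I=-\sum_{B\subset I}(-1)^{|I\setminus B|}W(B).$$
Thus $S_j=T-W(\{j\})$. If $(X,Y)$ is a run drawn uniformly from a balanced complete factorial data set with $N$ runs, these are the statistics of Rizzo and Székely divided by $N$. All the inequalities below therefore hold for every such data set.

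For a real or Hilbert-valued function $F$ of $(X,Y)$, let $\Pi_IF$ be the Hoeffding components of $E[F\mid X]$. The $\Pi_I$ are mutually orthogonal projections, and $E[F\mid X_B]=\sum_{I\subset B}\Pi_IF$.

By Schoenberg (1937), for $0<\alpha\le2$ there is a map $\phi$ from $\mathbb R^p$ into a Hilbert space with $\|\phi(y)-\phi(y')\|^2=|y-y'|^\alpha$. For $\alpha<2$, the images of distinct points are affinely independent. Since
$$W(B)=E\|\phi(Y)\|^2-E\|E[\phi(Y)\mid X_B]\|^2,$$
we have the familiar representation
$$T=\operatorname{Var}\phi(Y),\qquad S_I=E\|\Pi_I\phi(Y)\|^2,\tag{2.1}$$
where $\operatorname{Var}F=E\|F-EF\|^2$. In particular, (1.1) holds with nonnegative terms.

### 2.2. Tables without interaction

**Theorem 1.** *Let $0<\alpha<2$. If $S_I=0$ whenever $|I|\ge2$, then $\sum_j\sqrt{s_j}\le1$. Conversely, all nonnegative $s_1,\dots,s_k$ satisfying this inequality are the main-effect shares of a table without interaction on $k$ two-level factors.*

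*Proof.* Let $|I|\ge2$. We have
$$\sum_y\bigl(\Pi_I1\{Y=y\}\bigr)\phi(y)=0,\qquad\sum_y\Pi_I1\{Y=y\}=0.$$
By affine independence, $\Pi_I1\{Y=y\}=0$ for each $y$. Hence
$$P(Y=y\mid X=x)=h_0(y)+\sum_jh_j(x_j,y),$$
and we may arrange that $\min_{x_j}h_j(x_j,y)=0$ for each $j$ and $y$. Evaluating at the minimizing levels shows that $h_0\ge0$. Summing over $y$ shows that $\lambda_j=\sum_yh_j(x_j,y)$ does not depend on $x_j$. Put $\lambda_0=\sum_yh_0(y)$.

The response can therefore be generated in two steps. First draw $K\in\{0,\dots,k\}$, independently of $X$, with probabilities $\lambda_j$. Then draw $Y$ from $h_K/\lambda_K$.

For $j\ge1$ with $\lambda_j>0$, the conditional mean $m_j=E[\phi(Y)\mid X,K=j]$ is a function of $X_j$, and $S_j=\lambda_j^2\operatorname{Var}m_j$. If $\lambda_j=0$, then $S_j=0$. Summing over the $j\ge1$ with $\lambda_j>0$, and using the Cauchy–Schwarz inequality in the last step,
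$$T\ge E\operatorname{Var}(\phi(Y)\mid K)\ge\sum_j\lambda_j\operatorname{Var}m_j=\sum_j\frac{S_j}{\lambda_j}\ge\Bigl(\sum_j\sqrt{S_j}\Bigr)^2.$$

For the converse, take the $X_j$ uniform on $\{-1,1\}$ and $Y\in\{-1,1\}$ with $E[Y\mid X]=\sum_j\sqrt{s_j}X_j$. ∎

Thus $k$ equal main effects without interaction explain at most $1/k$ of the total. Also, the main effects explain all of $T$ only if a single factor does.

## 3. The two-way table

In this section $X_1,X_2$ are uniform on $\{-1,1\}$. Any other factors are pooled into the error. Put $r=2/\alpha\ge1$, and let $\|\cdot\|_r$ be the $\ell_r$ norm on $\mathbb R^2$.

### 3.1. A four-point inequality

Given four points $y_x$, $x\in\{-1,1\}^2$, let $D_1$ be the average of $|y_x-y_{x'}|^\alpha$ over the two pairs of cells that differ in the first factor only. Define $D_2$ in the same way. Let $D_{12}$ be the average over the two pairs that differ in both factors.

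**Proposition 1.** *For $0<\alpha\le2$ and any four points in a Euclidean space,*
$$D_{12}\le\|(D_1,D_2)\|_r.$$

At $\alpha=2$ this is Euler's quadrilateral inequality, and the limit $\alpha\to0$ is Ptolemy's inequality. Rectangles give equality at every index. The proof is in the Appendix.

### 3.2. The attainable shares

**Theorem 2.** *Let $0<\alpha\le2$.*

(i) *Every response satisfies (1.2).*

(ii) *Every pair in $[0,1]^2$ satisfying (1.2) is attained by a bivariate response.*

(iii) *A nonnegative triple $(s_1,s_2,s_{12})$ with sum one is attained if and only if $(1-s_1)^r$, $(1-s_2)^r$ and $(1-s_{12})^r$ satisfy the three triangle inequalities.*

*Proof.* Let $Y_x,Y_x'$ be independent draws from the response distribution of cell $x$, independent also across cells. Form $D_1,D_2,D_{12}$ from the four points $Y_x$, and let $d_1,d_2,d_{12}$ be their expectations. Put $d_0=\frac14\sum_xE|Y_x-Y_x'|^\alpha$. From the definitions, $8T=d_0+d_1+d_2+d_{12}$ and
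$$4(T-S_1)=d_0+d_2,\qquad4(T-S_2)=d_0+d_1,\qquad4(S_1+S_2)=d_{12}-d_0.\tag{3.1}$$
So (1.2) says that $d_{12}-d_0\le\|(d_1+d_0,d_2+d_0)\|_r$.

The right side is at least $\|(d_1,d_2)\|_r+d_0$, because $(d_1,d_2)$ has a norming functional with nonnegative entries whose sum is at least one. It therefore suffices to prove
$$d_{12}\le\|(d_1,d_2)\|_r+2d_0.\tag{3.2}$$
Proposition 1 does not describe a convex set, so we cannot just take expectations in it.

First let $\alpha\le1$. By Proposition 1 and the triangle inequality for $\|\cdot\|_r$,
$$D_{12}\le\|(d_1,d_2)\|_r+(D_1-d_1)_++(D_2-d_2)_+.$$
Form $D_i'$ from the points $Y'_x$. Since $|y-y'|^\alpha$ is a metric, $|D_i-D_i'|\le\frac12\sum_x|Y_x-Y'_x|^\alpha$. Hence
$$E(D_i-d_i)_+=\tfrac12E|D_i-d_i|\le\tfrac12E|D_i-D_i'|\le d_0,$$
and (3.2) follows.

Now let $\alpha>1$. Suppose that $\xi,\xi'$ are i.i.d. with mean zero. Jensen's inequality, the symmetry of $\xi-\xi'$, and the parallelogram law together with the concavity of $t^{\alpha/2}$ give
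$$E|y+\xi|^\alpha\le E|y+\xi-\xi'|^\alpha\le E\bigl(|y|^2+|\xi-\xi'|^2\bigr)^{\alpha/2}\le|y|^\alpha+E|\xi-\xi'|^\alpha.$$
Form $\bar D_1,\bar D_2,\bar D_{12}$ from the four cell means. Applying the last display twice to each of the two diagonal pairs gives $d_{12}\le\bar D_{12}+2d_0$. Jensen's inequality gives $\bar D_i\le d_i$ for $i=1,2$. Proposition 1, applied to the cell means, now gives (3.2). This proves (i).

For (ii), the responses $Y=(aX_1,bX_2)$ give equality in (1.2). As $a:b$ varies, their shares move continuously from $(1,0)$ to $(0,1)$, and so meet every ray from the origin in the positive quadrant. Along a ray, the left side of (1.2) increases and the right side decreases. It remains to reach the points between the origin and this curve.

Keep $Y$ with probability $\theta$, and otherwise replace it by a copy independent of $X$. This preserves $T$. By (2.1), it multiplies each $S_I$ by $\theta^2$, which proves (ii).

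In (iii) we have $W=0$, so $d_0=0$. By (3.1),
$$(d_2,d_1,d_{12})=4T(1-s_1,\,1-s_2,\,1-s_{12}).$$
Necessity is Proposition 1 for the three cyclic orders of four points. For sufficiency take $Y=(aX_1,bX_2,cX_1X_2)$. Then
$$(d_1^r,d_2^r,d_{12}^r)=4(a^2+c^2,\ b^2+c^2,\ a^2+b^2),$$
and every triple satisfying the triangle inequalities has this form. ∎

At index 1, inequality (1.2) rearranges to $(1+s_1)(1+s_2)\le2$, that is,
$$S_1S_2\le T\,(S_{12}+W).$$
In particular, the weaker of two main effects never explains more than $\sqrt2-1\approx41.4\%$ of the total.

## 4. The DISCO table in the general case

### 4.1. The Gaussian constants

Let $Z,Z'$ be independent standard normal variables, and put $Z_\rho=\rho Z+\sqrt{1-\rho^2}Z'$. For a nonconstant nondecreasing function $q$ with finitely many values, define
$$\lambda_q(\rho)=1-\frac{E|q(Z)-q(Z_\rho)|^\alpha}{E|q(Z)-q(Z')|^\alpha},\qquad\kappa(q)=\frac{-E\bigl[ZZ'\,|q(Z)-q(Z')|^\alpha\bigr]}{E|q(Z)-q(Z')|^\alpha}.$$
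For $1\le\alpha<2$, let
$$\Lambda_\alpha(\rho)=\sup_q\lambda_q(\rho),\qquad\kappa_\alpha=\sup_q\kappa(q).$$
For $\alpha<1$, let $\Lambda_\alpha=\Lambda_1$ and $\kappa_\alpha=\kappa_1$.

**Proposition 2.** *Let $0<\rho<1$ and $0<\alpha<2$.*

(i) *$\rho\kappa(q)\le\lambda_q(\rho)\le\rho\kappa(q)+\rho^2$. Hence $\rho\kappa_\alpha\le\Lambda_\alpha(\rho)\le\rho\kappa_\alpha+\rho^2$.*

(ii) *If $\alpha\le1$, then $\Lambda_\alpha(\rho)=\frac2\pi\arcsin\rho$ and $\kappa_\alpha=2/\pi$. Both are attained by $q(z)=1\{z>0\}$.*

(iii) *If $\alpha>1$, then $\kappa_\alpha>2/\pi$ and $\kappa_\alpha\ge\alpha/2$.*

(iv) *For every integer $m\ge2$, $\Lambda_\alpha(\cos\frac{\pi}{2m})\le1-m^{-\max(\alpha,1)}$. Consequently $\kappa_\alpha<1$.*

The proof is in the Appendix.

### 4.2. The main theorem

From now on, every level of every factor has probability at least $1/L$. In a balanced design, this means that no factor has more than $L$ levels. For a set $J$ of factors, put
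$$R(J)=\sum_{\emptyset\ne I\subset J^c}\rho^{|I|}S_I.$$
This is a weighted sum of the table that remains when the factors in $J$ are pooled into the error.

**Theorem 3.** *Let $0<\alpha<2$, $0<\rho<1$, $L\ge2$ and $\varepsilon>0$. There is a number $M=M(\alpha,\rho,L,\varepsilon)$ such that, for every $k$, every $p$ and every response, some set $J$ of at most $M$ factors satisfies*
$$R(J)\le(\Lambda_\alpha(\rho)+\varepsilon)\,T.$$
*The constant $\Lambda_\alpha(\rho)$ cannot be lowered, even for a univariate response in an unreplicated two-level design.*

**Corollary 1.** *Let $0<\alpha<2$ and $L\ge2$. For every $\varepsilon>0$ there is an $M=M(\alpha,L,\varepsilon)$ such that all but the $M$ largest main-effect shares sum to at most $\kappa_\alpha+\varepsilon$. Moreover, with the supremum taken over all such designs and all responses,*
$$\lim_{\delta\downarrow0}\ \sup\Bigl\{\sum_js_j:\ \max_js_j\le\delta\Bigr\}=\kappa_\alpha.$$

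**Corollary 2.** *For each order $\ell$ there are $c=c(\alpha,\ell)<1$ and $M=M(\alpha,\ell,L)$ with the following property. After a suitable set of at most $M$ factors is pooled into the error, the terms of order at most $\ell$ explain at most $cT$. For $\alpha\le1$ and $\ell=2$ one can take $c=0.88$.*

The proofs use three published results. Let $\Gamma_\rho(u,v)=P(Z\le z,Z_\rho\le z')$, where $z,z'$ are the standard normal quantiles of $u,v$.

**(A)** (Mossel, 2010, Theorem 1.14.) For $0<\rho<1$ and $\eta>0$ there is a $\tau=\tau(\rho,L,\eta)>0$ with the following property. Let $h,h'$ be functions of $X$ with values in $[0,1]$. If $\sum_{I\ni j}E(\Pi_Ih)^2\le\tau$ for all $j$, and likewise for $h'$, then
$$\sum_I\rho^{|I|}E[\Pi_Ih\,\Pi_Ih']\le\Gamma_\rho(Eh,Eh')+\eta.$$
The left side is $E[h(X)h'(X^\rho)]$, where $X^\rho$ keeps each coordinate of $X$ with probability $\rho$ and otherwise redraws it. Each pair $(X_j,X_j^\rho)$ has maximal correlation $\rho$ and atoms of probability at least $(1-\rho)/L^2$, as that theorem requires.

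**(B)** (Hypercontractivity; O'Donnell, 2014, Chapter 10.) There is a $\beta=\beta(\rho,L)\in(1,2)$ such that every real function $h$ of $X$ satisfies
$$\sum_I\rho^{|I|}E(\Pi_Ih)^2\le(E|h|^\beta)^{2/\beta}.$$

**(C)** (Nelson, 1973.) Let $g,g'$ be standard Gaussian vectors with correlation $\theta\in(0,1)$, and let $\nu=1+\theta^{-2}$. Then
$$\bigl\|E[v(g')\mid g]\bigr\|_{L^\nu}\le\|v(g)\|_{L^2}.$$

We also use the seminorms $N_{j,\gamma}$ defined by $N_{j,\gamma}(F)^2=\sum_{I\ni j}\gamma^{|I|}E\|\Pi_IF\|^2$, for $0<\gamma<1$. Since $n\gamma^n\le(1-\gamma)^{-1}$,
$$N_{j,\gamma}(F)^2\le E\|F\|^2,\qquad\sum_jN_{j,\gamma}(F)^2\le\frac{E\|F\|^2}{1-\gamma}.\tag{4.1}$$

### 4.3. Univariate response

The level sets of a real response are nested. For this reason, boundedly many factors include all those that matter to any one level set.

**Proposition 3.** *The inequality of Theorem 3 holds for $p=1$ and $1\le\alpha<2$.*

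*Proof.* Translate and scale $Y$ so that $0$ is a median and $T=1$. Put $f_t=1\{Y>t\}$ and $u(t)=Ef_t$.

For $\alpha>1$, let $\mu$ be the measure $\frac12\alpha(\alpha-1)|t-t'|^{\alpha-2}\,dt\,dt'$ on $\mathbb R^2$. For $\alpha=1$, let $\mu$ be the measure $dt$ on the diagonal. In both cases $\mu([y,y']^2)=|y-y'|^\alpha$, so that
$$|y-y'|^\alpha=\iint\bigl(1\{y>t\}-1\{y'>t\}\bigr)\bigl(1\{y>t'\}-1\{y'>t'\}\bigr)\,d\mu.\tag{4.2}$$
Substituting in the definition of $W(B)$ gives
$$R(J)=\iint C\,d\mu,\qquad C(t,t')=\sum_{\emptyset\ne I\subset J^c}\rho^{|I|}E[\Pi_If_t\,\Pi_If_{t'}].$$

Choose a nondecreasing $q$ such that $q(Z)$ has the law of $Y$. Put $C^*(t,t')=\Gamma_\rho(u(t),u(t'))-u(t)u(t')$, which is nonnegative. By (4.2) again,
$$\iint C^*\,d\mu=\lambda_q(\rho)\le\Lambda_\alpha(\rho).$$
It remains to choose $J$ so that $\iint(C-C^*)\,d\mu\le\varepsilon$.

*A uniform bound.* Let $\eta>0$. By uniform continuity, there is a $\gamma\in(\rho,1)$ with $\Gamma_{\rho/\gamma}\le\Gamma_\rho+\eta/2$ on $[0,1]^2$. Take $\tau=\tau(\rho/\gamma,L,\eta/2)$ from (A), and set
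$$J=\Bigl\{j:\ \sup_tN_{j,\gamma}(f_t)^2>\tau\Bigr\}.$$

Choose at most $\lceil4/\tau\rceil$ thresholds $t_i$ such that every $u(t)$ is within $\tau/4$ of some $u(t_i)$. The level sets are nested, so $E(f_t-f_{t_i})^2=|u(t)-u(t_i)|$. By the first part of (4.1), every $j\in J$ has $N_{j,\gamma}(f_{t_i})^2>\tau/4$ for some $i$. By the second part,
$$|J|\le\Bigl\lceil\frac4\tau\Bigr\rceil\frac4{\tau(1-\gamma)}.\tag{4.3}$$

The function $h_t=\sum_{I\subset J^c}\gamma^{|I|/2}\Pi_If_t$ is an average of conditional expectations of $f_t$. It therefore has values in $[0,1]$ and mean $u(t)$. By the choice of $J$, it satisfies the hypothesis of (A). Applying (A) to $h_t,h_{t'}$, with $\rho/\gamma$ in place of $\rho$, gives $C\le C^*+\eta$ everywhere.

*An integrable bound.* Put $w(t)=\min\{u(t),1-u(t)\}$. Since $0$ is a median,
$$2=E|Y-Y^\emptyset|^\alpha\ge w(t)|t|^\alpha.$$
Applying (B) to $E[f_t\mid X]$ and to $1-E[f_t\mid X]$ gives $C(t,t)\le w(t)^{2/\beta}$. By the Cauchy–Schwarz inequality,
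$$C(t,t')\le\psi(t)\psi(t'),\qquad\psi(t)=\min\{1,2|t|^{-\alpha}\}^{1/\beta}.$$

The function $\psi$ is bounded by a constant times $\sum_{i\ge0}2^{-i\alpha/\beta}1_{[-2^i,2^i]}$. Also
$$\mu([-a,a]\times[-b,b])=(a+b)^\alpha-|a-b|^\alpha\le(4ab)^{\alpha/2}.$$
Since $\beta<2$, it follows that $\iint\psi(t)\psi(t')\,d\mu<\infty$.

Combining the two bounds,
$$\iint(C-C^*)\,d\mu\le\iint\min\{\eta,\psi(t)\psi(t')\}\,d\mu.$$
The right side does not depend on $k$ or on the response, and it tends to zero with $\eta$ by dominated convergence. Choose $\eta$ to make it at most $\varepsilon$. Then (4.3) gives $M$. ∎

### 4.4. Multivariate response

Let $g\in\mathbb R^p$ be an isotropic centered Gaussian vector, independent of $(X,Y)$. Scale it so that $E|\langle g,y\rangle|^\alpha=|y|^\alpha$. Write $T(g)$, $S_I(g)$ and $R(J;g)$ for the components of the real response $\langle g,Y\rangle$. Their expectations over $g$ are $T$, $S_I$ and $R(J)$. Put
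$$V_j=\sum_{I\ni j}\rho^{|I|}S_I,\qquad V_j(g)=\sum_{I\ni j}\rho^{|I|}S_I(g),\qquad b=\frac1{1-\rho}.$$
Then $\sum_jV_j\le bT$.

The next result says that factors which are unimportant for $Y$ are simultaneously unimportant for a typical projection of $Y$. The use of hypercontractivity follows Kahn, Kalai and Linial (1988), but we apply it to the direction $g$ and not to the factors.

**Proposition 4.** *Let $\delta>0$ and $J=\{j:V_j>\delta T\}$. For every $\theta\in(0,1)$,*
$$E\max_{j\notin J}V_j(g)\le2bT\Bigl\{2(2-2\theta)^{\alpha/2}+\delta^{(1-\theta^2)/(1+\theta^2)}\Bigr\},$$
*where an empty maximum is zero.*

*Proof.* Some value $y$ of $Y$ has $E|Y-y|^\alpha\le E|Y-Y^\emptyset|^\alpha=2T$. After a translation, we may therefore assume that $E|Y|^\alpha\le2T$.

Let $\phi$ be Schoenberg's map on the real line. By (2.1),
$$v_j(g):=V_j(g)^{1/2}=N_{j,\rho}\bigl(\phi(\langle g,Y\rangle)\bigr).$$
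For fixed vectors $g,g'$, the triangle inequality for these seminorms and (4.1) give
$$\sum_j\bigl(v_j(g)-v_j(g')\bigr)^2\le b\,E_Y\bigl\|\phi(\langle g,Y\rangle)-\phi(\langle g',Y\rangle)\bigr\|^2=b\,E_Y|\langle g-g',Y\rangle|^\alpha.$$

Now let $g'$ be a copy of $g$ with correlation $\theta$, and put $\bar v_j(g)=E[v_j(g')\mid g]$. The difference $g-g'$ has the law of $\sqrt{2-2\theta}\,g$. Jensen's inequality gives
$$E\sum_j(v_j-\bar v_j)^2\le2bT(2-2\theta)^{\alpha/2}.$$

By (C), $E\bar v_j^{\,\nu}\le V_j^{\nu/2}$, where $\nu=1+\theta^{-2}>2$. Hence
$$E\max_{j\notin J}\bar v_j^{\,2}\le\Bigl(\sum_{j\notin J}V_j^{\nu/2}\Bigr)^{2/\nu}\le\bigl((\delta T)^{\nu/2-1}bT\bigr)^{2/\nu}\le bT\delta^{1-2/\nu}.$$
Finally, $1-2/\nu=(1-\theta^2)/(1+\theta^2)$ and
$$\max_{j\notin J}v_j^2\le2\max_{j\notin J}\bar v_j^{\,2}+2\sum_j(v_j-\bar v_j)^2.\qquad∎$$

### 4.5. Proofs of Theorem 3 and its corollaries

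*Proof of Theorem 3.* First let $1\le\alpha<2$. Let $M_1$ be the bound on $|J|$ given by Proposition 3 with $\varepsilon/2$ in place of $\varepsilon$. Choose $\theta$ close to one, and then $\delta$ small, so that the bound in Proposition 4 is at most $\varepsilon T/(2M_1)$. These choices depend only on $\alpha,\rho,L,\varepsilon$. The set $J$ of Proposition 4 has at most $M=b/\delta$ elements.

For each $g$, Proposition 3 supplies a set $J(g)$ of at most $M_1$ factors for the response $\langle g,Y\rangle$. If that response is constant, take $J(g)$ empty. Every $I\subset J^c$ either avoids $J(g)$ or contains a member of $J(g)\setminus J$. Therefore
$$R(J;g)\le R(J(g);g)+\sum_{j\in J(g)\setminus J}V_j(g)\le\Bigl(\Lambda_\alpha(\rho)+\frac\varepsilon2\Bigr)T(g)+M_1\max_{j\notin J}V_j(g).$$
The two ends of this inequality do not involve $J(g)$. Taking their expectations gives $R(J)\le(\Lambda_\alpha(\rho)+\varepsilon)T$.

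If $\alpha<1$, Schoenberg's map for the index $2\alpha$ satisfies $\|\phi(y)-\phi(y')\|=|y-y'|^\alpha$. The index-$\alpha$ table of $Y$ is thus the index-1 table of $\phi(Y)$, whose values span a finite-dimensional space. Since $M$ does not depend on the dimension, the case $\alpha=1$ applies.

For sharpness, take the $X_j$ uniform on $\{-1,1\}$ and
$$Y=Y(X)=q\bigl(k^{-1/2}(X_1+\dots+X_k)\bigr).\tag{4.4}$$
For $\alpha<1$, use $q(z)=1\{z>0\}$, for which the table does not depend on the index. By (2.1), $R(\emptyset)=T-\frac12E|Y(X)-Y(X^\rho)|^\alpha$. The bivariate central limit theorem gives $R(\emptyset)/T\to\lambda_q(\rho)$ as $k\to\infty$.

By symmetry, $V_j\le bT/k$ for every $j$. So $R(J)/T$ has the same limit whenever $|J|$ stays bounded. Now take the supremum over $q$. ∎

*Proof of Corollary 1.* We may assume that $\varepsilon<1$. Apply Theorem 3 with $\rho=\varepsilon/2$ and with $\rho^2$ in place of $\varepsilon$. By Proposition 2(i),
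$$\rho\sum_{j\notin J}s_j\le R(J)/T\le\rho\kappa_\alpha+2\rho^2.$$
This proves the first assertion. It also gives $\sum_js_j\le\kappa_\alpha+\varepsilon+M\max_js_j$, so the limit is at most $\kappa_\alpha$.

The response (4.4) has $\max_js_j\le1/k$ and $R(\emptyset)/T\le\rho\sum_js_j+\rho^2$. Hence $\liminf_k\sum_js_j\ge\kappa(q)-\rho$ for every $\rho$, and the limit is at least $\kappa_\alpha$. ∎

*Proof of Corollary 2.* The terms in question sum to at most $\rho^{-\ell}R(J)$, so it suffices to find $\rho$ with $\Lambda_\alpha(\rho)<\rho^\ell$. Take $\rho=\cos\frac\pi{2m}$. Then $\rho^\ell\ge1-\ell\pi^2/(8m^2)$, and Proposition 2(iv) gives the claim for large $m$.

For $\alpha\le1$ and $\ell=2$, the choice $\rho=0.92$ gives $\rho^{-2}\frac2\pi\arcsin\rho<0.879$. ∎

**Remark.** Theorem 2(i), Theorem 3 and the corollaries extend to any response with $E|Y|^\alpha<\infty$. Approximate $Y$ in $L^\alpha$ by responses with finitely many values, and use (2.1). The results also cover the Cramér–von Mises indices of a finitely valued real response, since these are the index-1 shares of $P(Y^\emptyset<Y\mid Y)$.

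## 5. Examples

**Example 1** (Additive means). Let $X_1,X_2$ be uniform on $\{-1,1\}$. Each response below has zero ANOVA interaction. The index-1 shares are as follows.

| Response | $s_1$ | $s_2$ | $s_{12}$ | $W/T$ |
|---|---|---|---|---|
| $X_1+X_2$ | $1/3$ | $1/3$ | $1/3$ | $0$ |
| $(X_1,X_2)$ | $\sqrt2-1$ | $\sqrt2-1$ | $3-2\sqrt2$ | $0$ |
| $X_1$ or $X_2$, by a fair coin | $1/4$ | $1/4$ | $0$ | $1/2$ |

The second row is extremal in Theorem 2, and the third in Theorem 1. By Theorem 1, any table in which both main-effect shares exceed $1/4$ has a nonzero interaction.

**Example 2** (A linear response). Let $Y=X_1+\dots+X_k$, with the $X_j$ uniform on $\{-1,1\}$. The argument given for (4.4) applies to $q(z)=z$, by uniform integrability, and here $\lambda_q(\rho)=1-(1-\rho)^{\alpha/2}$. Hence $\sum_js_j\to\alpha/2$.

At index 1, the main effects of this exactly linear, error-free response thus explain half of its dispersion in the limit. They explain $2/\pi$ of the dispersion of its sign. By Corollary 1, no response without a dominant factor does asymptotically better.

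**Example 3** (The hypotheses are needed). If the Euclidean distance is replaced by the Manhattan distance, then $Y=(X_1,\dots,X_k)\in\{-1,1\}^k$ has $s_j=1/k$ for every $j$. The main effects then explain everything, and the conclusions of all three theorems fail.

Next let the factors be uniform on $\{1,\dots,L\}$, and let $Y=1\{X_j=1\text{ for some }j\}$. With $u=1-(1-1/L)^k$,
$$s_j=\frac{L^{-1}(1-1/L)^{2k-1}}{u(1-u)}\longrightarrow\frac1k\qquad\text{as }L\to\infty.$$
So $M$ must depend on $L$, although $\kappa_\alpha$ does not.

## 6. Summary

A DISCO table has the layout of an ANOVA table, but for $\alpha<2$ its entries constrain one another. An interaction can be forced by the sizes of the main effects alone. When the effects are spread over many factors, the fraction of dispersion explained by an additive model should be compared with $\kappa_\alpha$ and not with one. This ceiling is $2/\pi$ up to the usual index $\alpha=1$, and is larger for every higher index.

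The bounds for two factors and for tables without interaction are exact in finite designs. The bound for many factors is asymptotic. Our value of $M$ is very large, and we have not determined the best error term in (1.3) or a closed form for $\kappa_\alpha$ when $1<\alpha<2$.

We also leave open whether $\prod_j(1+s_j)\le2$ holds at index 1 in every balanced two-level design. It is true for $k=2$ by Theorem 2. It is true when all the main-effect shares are small enough by Corollary 1, since $2/\pi<\log2$.

## Appendix

### A.1. Proof of Proposition 1

Label the points $y_1,\dots,y_4$ in cyclic order. Let the pairs of opposite sides be
$$a=|y_1-y_2|,\quad c=|y_3-y_4|\qquad\text{and}\qquad b=|y_2-y_3|,\quad d=|y_4-y_1|,$$
and let the diagonals be $e=|y_1-y_3|$ and $f=|y_2-y_4|$. With $m(x,y)=\{(x^\alpha+y^\alpha)/2\}^{2/\alpha}$, the claim is
$$m(e,f)\le m(a,c)+m(b,d).$$
By continuity, we may assume that the points are distinct and that $\alpha<2$.

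Put $G=ac+bd$ and $\Delta=\min\{(a-c)^2,(b-d)^2\}$. Ptolemy's inequality gives $ef\le G$. Also
$$e^2+f^2-b^2-d^2=-2\langle y_1-y_2,\,y_3-y_4\rangle\le2ac,$$
and in the same way $e^2+f^2-a^2-c^2\le2bd$. Together these give $e^2+f^2\le2G+\Delta$.

There is a constant $c_\alpha>0$ such that $x^\alpha=c_\alpha\int_0^\infty\log(1+tx^2)\,t^{-1-\alpha/2}\,dt$. Hence $m(x,y)=H(xy,x^2+y^2)$, where
$$H(u,v)=\Bigl\{\frac{c_\alpha}2\int_0^\infty\log(1+tv+t^2u^2)\,t^{-1-\alpha/2}\,dt\Bigr\}^{2/\alpha}.$$
The function $H$ is nondecreasing in both arguments and homogeneous of degree one. Therefore
$$\begin{aligned}
m(e,f)&\le H(G,2G+\Delta)=(ac+bd)\,H(1,2+\Delta/G)\\
&\le ac\,H\Bigl(1,2+\frac{(a-c)^2}{ac}\Bigr)+bd\,H\Bigl(1,2+\frac{(b-d)^2}{bd}\Bigr)\\
&=m(a,c)+m(b,d).\qquad∎
\end{aligned}$$

### A.2. Proof of Proposition 2

By the definition of the constants, it suffices to treat $1\le\alpha<2$.

(i) Expand $\phi(q(Z))$ in Hermite polynomials. This gives $\lambda_q(\rho)=\sum_{n\ge1}\sigma_n\rho^n$, where $\sigma_n\ge0$ and $\sum_n\sigma_n=1$. The first coefficient is
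$$\sigma_1=\frac{\|E[Z\phi(q(Z))]\|^2}{\operatorname{Var}\phi(q(Z))}=\kappa(q).$$

(ii) Let $\alpha=1$ and $u=u(t)=P(q(Z)>t)$. By (4.2),
$$\lambda_q(\rho)=\frac{\int\{\Gamma_\rho(u,u)-u^2\}\,dt}{\int u(1-u)\,dt}.$$
Fix $u\in(0,1)$, with normal quantile $z$. The derivative of $\Gamma_\rho$ in $\rho$ is the bivariate normal density (Plackett, 1954), so
$$\frac{d}{d\omega}\Gamma_{\sin\omega}(u,u)=\frac1{2\pi}\exp\Bigl(-\frac{z^2}{1+\sin\omega}\Bigr).$$
Thus $\Gamma_{\sin\omega}(u,u)-u^2$ is convex on $[0,\pi/2]$, with endpoint values $0$ and $u(1-u)$. It is therefore at most $(2\omega/\pi)u(1-u)$, with equality when $u=1/2$. This gives $\Lambda_1$. The value of $\kappa_1$ follows from (i) on letting $\rho\to0$.

(iii) Let $e(z)=1\{|z|>1\}$ and $q(z)=\operatorname{sgn}(z)(1+\varepsilon e(z))$. We show that
$$E\bigl[(-ZZ'-2/\pi)\,|q(Z)-q(Z')|^\alpha\bigr]>0$$
for small $\varepsilon>0$, which means that $\kappa(q)>2/\pi$.

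Pairs $Z,Z'$ of the same sign contribute $O(\varepsilon^\alpha)$. Since $E|Z||Z'|=2/\pi$, pairs of opposite sign contribute
$$\tfrac12E\bigl[(|Z||Z'|-2/\pi)(2+\varepsilon e(Z)+\varepsilon e(Z'))^\alpha\bigr]=\alpha2^{\alpha-1}\sqrt{2/\pi}\,\operatorname{Cov}(|Z|,e(Z))\,\varepsilon+O(\varepsilon^2).$$
The covariance is positive and $\alpha>1$, so the linear term dominates.

Next put $U=(Z-Z')/\sqrt2$. Then $E[-ZZ'\mid U]=(U^2-1)/2$. For $q(z)=z$, the ratio defining $\kappa(q)$ is therefore
$$\frac{E[(U^2-1)|U|^\alpha]}{2E|U|^\alpha}=\frac\alpha2.$$
Approximating the identity by step functions with $|q(z)|\le|z|$ gives $\kappa_\alpha\ge\alpha/2$.

(iv) We use the rotation argument of Kindler and O'Donnell (2012). Put $\rho=\cos\frac\pi{2m}$ and
$$Z^{(i)}=Z\cos\frac{i\pi}{2m}+Z'\sin\frac{i\pi}{2m},\qquad0\le i\le m.$$
Consecutive terms have correlation $\rho$, and the endpoints are $Z$ and $Z'$. Minkowski's inequality gives
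$$E|q(Z)-q(Z')|^\alpha\le m^\alpha E|q(Z)-q(Z_\rho)|^\alpha,$$
that is, $\lambda_q(\rho)\le1-m^{-\alpha}$. By (i),
$$\kappa_\alpha\le\frac{1-m^{-\alpha}}{\cos(\pi/2m)},$$
and this is less than one once $m^{2-\alpha}>\pi^2/8$. ∎
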